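# Rigid Priors: Generic Identification of Treatment Effects under a Bounded Exponential-Family Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a deep latent variable model can identify treatment effects when its latent variable really is a confounder. We use the factorization of Intact-VAE, with a bounded $d$-dimensional latent variable, an unknown exponential family as conditional prior, and an unknown stochastic decoder. Covariates reach the potential outcomes only through the latent variable, and give its natural parameter a density.

Under an explicit regularity condition, we prove that the latent variable and decoder are identified up to an affine map among *reduced* models, those without a common convolution factor. No injectivity, completeness or noise model is needed. Regularity holds almost surely after a small random perturbation, provided the prior is non-lattice and the outcome has $d+2$ categories with probabilities bounded below.

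Treatment effects are then identified in two cases: the groups share their natural parameter and have some covariate overlap, or the latent support has no affine symmetry. In the second case no covariate overlap is needed, and the number $d+2$ is exact.

## 1. Introduction

The effect of a treatment compares two potential outcomes, of which each subject shows one (Imbens & Rubin, 2015). In observational data, the treated and untreated may also differ in variables that nobody recorded. The usual remedies for such *unobserved confounding* require an instrument, several proxies, or a known measurement mechanism.

Wu & Fukumizu (2021a) proposed a different route. Their Intact-VAE represents a prognostic score by the latent variable of an identifiable variational autoencoder (iVAE; Khemakhem et al., 2020). The hope is that identifiability of the generative model can replace those auxiliary structures.

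Two gaps remain between this hope and the theory. First, the formula in their Theorem 2 averages the decoder for treatment $t$ over the latent law of group $t$. For a model that fits the data, this is the regression $\mathbb E(Y\mid x,t)$, so it does not remove confounding bias. Their follow-up proves identification under unconfoundedness and leaves hidden confounding to future work (Wu & Fukumizu, 2021b). Second, the theory needs an injective decoder and known noise. Their benchmarks use one outcome, 10 or 20 latent coordinates, and learned noise.

We address both gaps for bounded latent variables. In place of inverting the decoder, we use the prior. Outcome probabilities are ratios of Laplace transforms, which are entire functions of the natural parameter. Two models that fit the same data are related by a local change of this parameter. We show that the change extends to the whole complex space, where a growth bound forces it to be affine.

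Our **contributions** are:

1) Affine identifiability of regular, bounded, unknown exponential-family models among reduced models, without injectivity or a noise model (Theorem 1);
2) Generic regularity for non-lattice priors, both with $d+2$ outcome categories and with a fixed piecewise analytic decoder of sufficient rank (Theorem 2);
3) Identification of treatment effects in such models under either of two alignment conditions (Theorem 3), impossibility results (Proposition 1), and consistent estimation over compact classes (Corollary 2).

### 1.1 Related Work

**Identifiable representations.** Nonlinear ICA with auxiliary variables assumes an injective mixing function (Hyvärinen et al., 2019; Khemakhem et al., 2020). For Gaussian mixture priors and piecewise affine decoders, Kivva et al. (2022) weaken injectivity. Wu (2026) removes it, but keeps each affine branch invertible. For binary responses with linear indices, Cui & Xu (2026) obtain approximate identifiability as the number of responses grows. Our result is exact, and allows one categorical observation of a continuous latent vector.

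**Proxies of hidden confounders.** Nonparametric results use two proxies or three conditionally independent measurements, together with completeness (Miao et al., 2018; Hu & Schennach, 2008). One proxy suffices when its error mechanism is known and complete (Kuroki & Pearl, 2014; Vollmer et al., 2026). Park et al. (2024) instead use a proxy of the untreated potential outcome. Our covariate acts as a single proxy, which may affect treatment and whose mechanism is unknown beyond its exponential form. CEVAE (Louizos et al., 2017) also learns an unknown mechanism, but can be inconsistent (Rissanen & Marttinen, 2021).

**Mathematical tools.** Absence of common factors is the classical condition in blind multichannel deconvolution (Xu et al., 1995). Our condition (R1) is a variant of the strong coprimeness of Hörmander (1967). In those problems the argument of the transform is known, whereas here it is the main unknown. Our notion of genericity is in the spirit of prevalence (Hunt et al., 1992). Lemma 1 uses an auxiliary polynomial, as in Bombieri & Pila (1989).

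## 2. Setup: Treatment Effects with a Latent Score

We observe a covariate $X$, a non-constant treatment $T\in\{0,1\}$, and the outcome $Y=Y(T)$. There is an unobserved $Z\in\mathbb R^d$ such that

**(A)** $Y(t)\perp (X,T)\mid Z$ for $t=0,1$.

Thus $Z$ is a latent prognostic score (Hansen, 2008). Write $K_t(dy\mid z)$ for the law of $Y(t)$ given $Z=z$, and $f_t(z)$ for its mean. Outcomes are assumed integrable whenever means appear. Put

$$\tau(x,t)=\mathbb E\big(Y(1)-Y(0)\mid X=x,T=t\big)=\int (f_1-f_0)(z)\,p(dz\mid x,t).\tag{1}$$

Averaging over $T$ given $X=x$ gives the conditional average treatment effect (CATE). Averaging over $(X,T)$ gives the average treatment effect (ATE).

We allow $T$ to depend on $Z$ given $X$. The CATE therefore differs in general from the naive contrast $\mathbb E(Y\mid x,1)-\mathbb E(Y\mid x,0)$. The propensity $\pi(x)=P(T=1\mid X=x)$ is unrestricted and may equal 0 or 1.

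## 3. The Model

### 3.1 Motivation

Formula (1) applies the decoder of one group to the latent law of the other. We must therefore recover the latent variable within each group, and then show that both groups use the same coordinates. This division of the problem is due to Wu & Fukumizu (2021a).

Their balanced estimator aligns the groups by giving them the same prior, which makes $Z$ independent of $T$ given $X$. We retain confounding by giving each group its own unknown base measure.

### 3.2 Model and Regularity

A *model* consists of a law for $(X,T)$, assumption (A), and

$$p(dy,dz\mid x,t)=K_t(dy\mid z)\,p(dz\mid x,t),\qquad p(dz\mid x,t)\propto e^{\lambda_t(x)\cdot z}\,Q_t(dz).\tag{2}$$

The finite measures $Q_0,Q_1$ are mutually absolutely continuous, with common **compact** support $\mathcal S$. All of $K_t,Q_t,\lambda_t$ are unknown.

The base measures may be discrete or singular. A latent $V$ with bounded injective sufficient statistic $S(V)$ is thus covered by taking $Z=S(V)$.

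Where $0<\pi(x)<1$, model (2) corresponds to the assignment mechanism

$$\operatorname{logit}P(T=1\mid x,z)=a(x)+b(z)+(\lambda_1(x)-\lambda_0(x))\cdot z,$$

with unknown functions $a$ and $b=\log(dQ_1/dQ_0)$. We call the model *balanced* if $\lambda_0=\lambda_1$. A balanced model is still confounded through $b$.

An *arm* is the part of a model describing one group. Dropping $t$, it is a pair $(M,\lambda)$ with $M(dz,dy)=Q(dz)K(dy\mid z)$. For a bounded measurable $\phi$, scalar or vector valued, define the entire function

$$L_\phi(s)=\int \phi(y)\,e^{s\cdot z}\,M(dz,dy),\qquad s\in\mathbb C^d .$$

Within the arm, $\mathbb E(\phi(Y)\mid x)=L_\phi(\lambda(x))/L_{\mathbf 1}(\lambda(x))$.

**Definition 1 (Reduced arm).** An arm is *reduced* if every entire function that divides all the $L_\phi$ has no zeros.

This is a minimality requirement. Adding bounded independent noise to $Z$ under $M$ multiplies all the $L_\phi$ by a common factor, and leaves the observed law unchanged. Definition 1 excludes such padding.

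**Definition 2 (Regular arm).** An arm is *regular* if, for some bounded vector function $\psi$ and some constant $C$, the map $L=L_\psi$ satisfies:

- **(R1)** $|L(s)|\ge e^{-C(1+\sqrt{|s|})}\,L_{\mathbf 1}(\operatorname{Re}s)$ for all $s\in\mathbb C^d$.
- **(R2)** The set $D=\{s: L(s')\in\mathbb C\,L(s)\text{ for some }s'\in\mathbb C^d,\ s'\neq s\}$ is Lebesgue null in $\mathbb C^d$, and $D\cap\mathbb R^d$ is null in $\mathbb R^d$.

Condition (R1) says that the components of $L$ are never all very small. In particular, regular arms are reduced. Condition (R2) says that their ratios determine almost every *parameter*. Neither condition asks that $Y$ determine $Z$, or that the kernel $K$ be injective on distributions.

We call $Q$ *non-lattice* if there is no $\eta\ne0$ such that $\eta\cdot z$ lies $Q$-a.e. in one coset of $\mathbb Z$. This is necessary for (R2), since otherwise the ratios are periodic.

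## 4. Identification and Estimation

### 4.1 Two Examples

**Example 1 (Discrete confounder).** Let $Z\in\{0,1,\sqrt2\}$, with three linearly independent outcome laws. A suitable $\psi$ gives $L(s)=(1,e^s,e^{\sqrt2 s})$, so the arm is regular.

The source of identification is visible here. Suppose a second scalar arm fits the data on a continuum of parameters. The two ratios of its transforms are then $w$ and $w^{\sqrt2}$, and both are meromorphic. So $w$ has no zeros or poles, and its growth forces $w(u)=e^{au+b}$.

**Example 2 (Neural decoder with learned noise).** Let $V\in[0,1]^n$ be a truncated factorized Gaussian whose parameters depend on $(x,t)$. Then $Z=(V_i,V_i^2)_{i\le n}$ and $d=2n$. Let the scalar outcome be Gaussian given $V$, with mean and log-variance that are analytic or piecewise affine in $V$. Assume that the mean is non-constant on every piece.

For $n>1$ this decoder is not injective. Theorem 2(b) shows that the arm is nevertheless regular after a small random change of its base density, with the decoder left as it is.

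### 4.2 Identification

Primes denote a second model. All proofs are in the Appendix.

**Theorem 1 (Model identifiability).** *Let $(M,\lambda)$ be a regular arm such that $\lambda(X)$ has a Lebesgue density on $\mathbb R^d$. Let $(M',\lambda')$ be an arm of dimension $d'$ that gives the same law of $(X,Y)$. Assume that $d'\le d$, or that $\lambda'(X)$ has a density. Then:*

1) *There are a real $d\times d'$ matrix $A$ of rank $d$, a vector $b$, and an entire function $h$ such that*
$$\lambda(X)=A\lambda'(X)+b\ \text{ a.s.},\qquad L'_\phi(u)=h(u)\,L_\phi(Au+b)\ \text{ for all }\phi,u.$$
2) *If the second arm is reduced, there is an injective affine map $\mathcal A z=A^\top z+c$ such that*
$$(X,Z',Y')\overset d=(X,\mathcal AZ,Y).$$

Regularity is required only of the true arm. When $d'=d$, conclusion 1) holds for every bounded arm that fits the data.

We next show that regularity is generic. Put $N=d+2$, and rescale so that $\mathcal S\subset\{|z|_1\le1\}$. Define the bounded, infinitely differentiable random field

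$$R(z)=\sum_{k\in\mathbb Z^d}w_k\big(\alpha_k\cos(k\cdot z)+\beta_k\sin(k\cdot z)\big),\qquad w_k=e^{-\log^2(2+|k|)},$$

where the $\alpha_k,\beta_k$ are independent and uniform on $[-1,1]^N$.

**Theorem 2 (Generic regularity).** *Let $Q$ be non-lattice, and consider either of the following cases.*

*(a) There are disjoint outcome sets $B_1,\dots,B_N$ with $\inf_zK(B_j\mid z)>0$. Put $\psi=(1_{B_j})_{j\le N}$ and $M_R=(1+\varepsilon R(z)\cdot\psi(y))\,M$.*

*(b) $Q$ is the image under a map $S$ of a density, bounded away from zero, on a finite union of full-dimensional simplices in $\mathbb R^n$. For some bounded $\mathbb R^N$-valued $\psi$, put $\kappa(z)=\int\psi\,dK(\cdot\mid z)$. On each closed simplex, $S$ and $\kappa\circ S$ extend analytically to a neighbourhood, and the components of $\kappa\circ S$ are linearly independent. Put $M_R=(1+\varepsilon R(z)\cdot\kappa(z))\,M$.*

*Then, for every sufficiently small $\varepsilon>0$, the arm $(M_R,\lambda)$ is regular with probability one.*

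The perturbation preserves $\lambda$ and the null sets of $Q$. It can therefore be applied to both arms of a model without changing its support or balance. In case (b) it also preserves the decoder.

**Theorem 3 (Identification of treatment effects).** *Suppose both arms of the true model are regular, and $\lambda_t(X)$ has a density given $T=t$. Let a second model have reduced arms and the same law of $(X,T,Y)$. Assume that $d'\le d$, or that each $\lambda'_t(X)$ has a density given $T=t$. Assume also one of the following:*

- *(i) The identity is the only affine map that takes $\mathcal S$ onto itself.*
- *(ii) Both models are balanced, and $P(0<\pi(X)<1)>0$.*

*Then a single injective affine map $\mathcal A$ satisfies*
$$(X,T,Z',Y'(t))\overset d=(X,T,\mathcal AZ,Y(t)),\qquad t=0,1.$$
*In particular, the two models have the same law of each potential outcome given $(X,T)$, the same CATE almost everywhere, the same ATE, and the same law of $f_1(Z)-f_0(Z)$.*

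Under (i), the two groups may have disjoint covariate supports. With one further exclusion, even a binary outcome can suffice.

**Corollary 1 (Binary outcomes).** *Consider models with $T\perp X\mid Z$, $0<P(T=1\mid Z)<1$, and $p(dz\mid x)\propto e^{\lambda(x)\cdot z}Q(dz)$, where $Q$ has compact support and $\lambda(X)$ has a density. Regard such a model as one arm with outcome $(T,Y)$. If this arm is regular, the conclusions of Theorem 3 hold against every model of the same kind whose arm is reduced. For binary $Y$ and $d\le2$, Theorem 2(a) applies whenever $Q$ is non-lattice and the four cell probabilities given $Z$ are bounded below.*

The next result shows that the count $d+2$ is exact in case (i). It also shows that the restriction to reduced models cannot be dropped.

**Proposition 1 (Limits of identification).**

1) *Suppose $Y$ takes between 2 and $d+1$ values, each with positive probability given $(X,T)$. Then some model with reduced arms, $d'\le d$ and no treatment effect gives the same observational law.*
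2) *Suppose the true model is balanced and $Y$ is bounded. Then there is a sequence of balanced models, with the same $d$, $\lambda$ and observational law, whose CATEs converge to the naive contrast wherever $0<\pi(x)<1$.*

### 4.3 Estimation

Let $X$ range over a compact subset of a Euclidean space, and let $Y$ take finitely many values. For a constant $C$, let $\Theta_C$ consist of the $d$-dimensional parameters $(Q_t,K_t,\lambda_t)_{t=0,1}$ such that:

- the $Q_t$ are probability measures on $\{|z|\le C\}$, with $Q_0/C\le Q_1\le CQ_0$;
- each $K_t(y\mid\cdot)$ is $C$-Lipschitz and at least $1/C$ on that ball;
- each $\lambda_t$ is $C$-Lipschitz and bounded by $C$;
- both arms satisfy (R1) with constant $C$, where $\psi$ lists the indicators of all outcome values.

In case (ii) we also require $\lambda_0=\lambda_1$.

**Corollary 2 (Consistency).** *Let the true model lie in $\Theta_C$ and satisfy its hypotheses in Theorem 3. Given $n$ i.i.d. observations, let $\hat\theta_n\in\Theta_C$ have an average log-likelihood of $Y$ given $(X,T)$ at least that of the truth minus $o(1)$, almost surely. Then, almost surely,*
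$$\int|\tau_{\hat\theta_n}-\tau|\,dP_{X,T}\to0,\qquad \frac1n\sum_{i\le n}\tau_{\hat\theta_n}(X_i,T_i)\to\mathrm{ATE}.$$

A global maximizer of the evidence lower bound over $\Theta_C$ qualifies if the encoder family contains the true posterior. Its likelihood is at least its bound, which is at least the likelihood of the truth.

## 5. Conclusion

For regular bounded models, an exponential-family prior can take the place of an injective decoder and a known noise law. Together with an alignment condition, it identifies treatment effects among reduced models under real hidden confounding.

The results have limits. A smooth $\lambda_t$ needs at least $d$ continuous covariates to have a density. The proof uses analytic continuation, and we give no convergence rates, robustness guarantees or experiments.

The untruncated Gaussian prior is also not covered, and some restriction on tails is necessary. For example, let $d=1$, $|Z|\le1$ and $\lambda>-1$, and draw $Z'\sim\mathrm{Poisson}(2+Z)$ under $M$. Then $L'_\phi(u)=e^{2(e^u-1)}L_\phi(e^u-1)$. This unbounded arm fits the data with the non-affine parameter $\lambda'=\log(1+\lambda)$.

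## References

- Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.* 59.
- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
- Grauert, H. and Remmert, R. (1984). *Coherent Analytic Sheaves*. Springer.
- Hansen, B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.
- Hörmander, L. (1967). Generators for some rings of analytic functions. *Bull. AMS* 73.
- Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.
- Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
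- Imbens, G. and Rubin, D. (2015). *Causal Inference for Statistics, Social, and Biomedical Sciences*. Cambridge.
- Ingham, A. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Louizos, C. et al. (2017). Causal effect inference with deep latent-variable models. *NeurIPS*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Park, C., Richardson, D. and Tchetgen Tchetgen, E. (2024). Single proxy control. *Biometrics* 80.
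- Rissanen, S. and Marttinen, P. (2021). A critical look at the consistency of causal estimation with deep latent variable models. *NeurIPS*.
- Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.
- Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
- Wu, P. (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.
- Wu, P. and Fukumizu, K. (2021a). Intact-VAE: estimating treatment effects under unobserved confounding. arXiv:2101.06662.
- Wu, P. and Fukumizu, K. (2021b). Towards principled causal effect estimation by deep identifiable models. arXiv:2109.15062.
- Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

## Appendix: Proofs

Positive constants $c,C$ may change between lines. We use four classical results.

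- **Radó's theorem** (Rudin, 1987, Ch. 12). A continuous function on $\mathbb C$ that is holomorphic off its zero set is entire.
- **Hadamard's theorem.** Two nonzero entire functions on $\mathbb C$ of order at most one, with the same zeros and multiplicities, have quotient $e^{a\zeta+b}$.
- **Normalization** (Grauert & Remmert, 1984). An irreducible closed analytic curve is the image of a connected Riemann surface under a proper holomorphic map that is injective off a discrete set.
- **Remez inequality** (Brudnyi & Ganzburg, 1973). Let $\theta$ be uniform on $[-1,1]^N$. If a real polynomial $P$ of degree at most $\ell$ has supremum norm 1 on this cube, then $\Pr(|P(\theta)|\le t)\le4Nt^{1/\ell}$. The complex case follows by taking the real part of a unimodular multiple.

### A.1 Proof of Theorem 1

Append the constant 1 to $\psi$, which preserves regularity, and put $L'=L'_\psi$.

By (R2), the support of $Q$ lies in no hyperplane. Translating $Z$ preserves regularity and the observed law, so assume that 0 is interior to the convex hull of the support. Then $L_{\mathbf 1}(\xi)\ge ce^{2\rho|\xi|}$ on $\mathbb R^d$, for some $\rho>0$.

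**Step 1: an entire function dominated by $L$.** Following Ingham (1934), put

$$g(s)=\prod_{i\le d}\prod_{j\ge1}\frac{\sinh(a_js_i)}{a_js_i},\qquad a_j=aj^{-3/2}.$$

This function is entire and positive on $\mathbb R^d$. Each factor obeys $|\sinh w/w|\le e^{|\operatorname{Re}w|}\min(1,1/|w|)$. There are $\lfloor(a|s_i|/e)^{2/3}\rfloor$ indices $j$ with $a_j|s_i|\ge e$. For small $a>0$, it follows that $|g(s)|\le C\exp(\rho|\operatorname{Re}s|-c|s|^{2/3})$. Combining this with (R1) gives, for every $k\ge0$,

$$|g(s)|\,e^{\rho|\operatorname{Re}s|}(1+|s|)^k\le C_k|L(s)|.\tag{3}$$

**Step 2: a local change of parameter.** The maps $m=L/L_{\mathbf 1}$ and $m'=L'/L'_{\mathbf 1}$ are real analytic, and $m(\lambda(X))=m'(\lambda'(X))$ a.s.

Some $d\times d$ minor of the Jacobian of $m$ is not identically zero. Otherwise the constant rank theorem, applied to the complex extension of $m$, would put an open set inside $D$. Let $m_I$ be the corresponding $d$ coordinates. The minor vanishes only on a null set. Hence there is a ball $U$, with $P(\lambda(X)\in U)>0$, on which $m_I$ is an analytic diffeomorphism.

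On the open set $\{u\in\mathbb R^{d'}:m'_I(u)\in m_I(U)\}$, define

$$\chi=(m_I|_U)^{-1}\circ m'_I,\qquad h=L'_{\mathbf 1}/(L_{\mathbf 1}\circ\chi).$$

Then $\lambda(X)=\chi(\lambda'(X))$ a.s. on the event $\lambda(X)\in U$. By Sard's theorem, $\lambda(X)$ is a.s. not a critical value of $\chi$. So $\chi$ is a submersion on some ball $U'$ for which the event $\{\lambda(X)\in U,\ \lambda'(X)\in U'\}$ has positive probability. In particular $d'\ge d$.

Let $E$ be the relatively closed set of $u\in U'$ such that

$$L'_\phi(u)=h(u)L_\phi(\chi(u))\quad\text{for all }\phi.\tag{4}$$

On the event above, $\lambda'(X)\in E$ a.s. Thus $E$ is not null if $\lambda'(X)$ has a density. It is also not null if $d'=d$, because $\chi(E)$ is not null.

By analyticity, (4) holds on $U'$, and on a small complex ball $\mathcal B$ centred in $U'$. Shrink $\mathcal B$ so that $h$ and $g\circ\chi$ have no zeros in it.

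**Step 3: almost every $u$ has at most one partner.** Let $F=[L]$ and $F'=[L']$ be the induced maps into complex projective space. By (R1), $F$ is holomorphic everywhere. By (R2), $F(D)$ has zero $2d$-dimensional Hausdorff measure.

The map $F'$ is defined on the connected set $\{L'\neq0\}$. It equals $F\circ\chi$ on $\mathcal B$, so it has rank exactly $d$ off a proper analytic subset. Near a point of rank $d$, it is a submersion onto a complex $d$-manifold. Consequently

$$\mathcal N=\{L'=0\}\cup F'^{-1}(F(D))$$

is null in $\mathbb C^{d'}$. For $u\notin\mathcal N$, at most one $s$ satisfies $L'(u)\in\mathbb CL(s)$.

**Step 4: continuation along a line.** By Fubini's theorem, almost every $(u_0,v)\in\mathcal B\times\mathbb C^{d'}$ has $u_0\notin\mathcal N$ and $u_0+\zeta v\notin\mathcal N$ for almost every $\zeta\in\mathbb C$. Fix such a pair. Since $L$ has no zeros, the set

$$\Gamma=\{(\zeta,s)\in\mathbb C^{1+d}:L'(u_0+\zeta v)\in\mathbb CL(s)\}$$

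is defined by the vanishing of $2\times2$ minors, and so is closed and analytic.

Let $\Gamma_0$ be an irreducible component containing the graph of $\zeta\mapsto\chi(u_0+\zeta v)$ near 0. It meets the hyperplane $\zeta=0$ in exactly one point, so it is a curve. On its normalization, $\zeta$ is a non-constant holomorphic function, and hence an open map.

This function is injective. Otherwise, two disjoint open sets would have overlapping images. All but countably many $\zeta$ in the overlap would then have two distinct partners $s$, contrary to the choice of the line.

Therefore $\Gamma_0$ is the graph of a holomorphic map $\gamma:\Omega\to\mathbb C^d$ on a domain $\Omega\ni0$. Because this graph is closed,

$$|\gamma(\zeta)|\to\infty\quad\text{as }\zeta\text{ tends to any finite boundary point of }\Omega.\tag{5}$$

**Step 5: $\gamma$ is entire and affine.** On $\Omega$, write $L'(u_0+\zeta v)=\tilde h(\zeta)L(\gamma(\zeta))$ with $\tilde h$ holomorphic. Put $G=\tilde h\cdot(g\circ\gamma)$, so that $G(0)\ne0$. By (3) and the boundedness of $Z'$,

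$$|G|\,e^{\rho|\operatorname{Re}\gamma|}(1+|\gamma|)^k\le C_k|L'(u_0+\zeta v)|\le C'_ke^{C|\zeta|}.\tag{6}$$

Extend each $G\gamma_i^k$, $k\ge0$, by zero outside $\Omega$. By (5) and (6) the extensions are continuous, and by Radó's theorem they are entire. Taking $k=0$ shows that $\mathbb C\setminus\Omega$ is discrete.

Suppose $\zeta_*\notin\Omega$. Each $\gamma_i$ is meromorphic at $\zeta_*$. For every $k$, the pole order of $\gamma_i^k$ is at most the order of vanishing of $G$ there. So no $\gamma_i$ has a pole, which contradicts (5). Thus $\Omega=\mathbb C$.

By (6), $G$ and $Ge^{\rho\gamma_i}$ have order at most one, and they have the same zeros. Hadamard's theorem shows that $\gamma_i$ is affine.

The second derivative of $\chi$ at $u_0$ in direction $v$ therefore vanishes for almost every $(u_0,v)$. Hence $\chi(u)=Au+b$. The coefficients are real, and $A$ has rank $d$, because $\chi$ is a real submersion on $U'$.

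**Step 6: conclusions.** By analytic continuation, $L'(u)\in\mathbb CL(Au+b)$ for all $u$. Since $L$ has no zeros, $h$ extends to an entire function, and (4) holds everywhere.

Almost surely, $L(\lambda(X))$ is a nonzero multiple of $L'(\lambda'(X))$, and so of $L(A\lambda'(X)+b)$. Also $\lambda(X)\notin D$ a.s. This proves 1).

If the second arm is reduced, $h$ has no zeros. By (R1), $|h(u)|\le Ce^{C|u|}$. The Borel–Carathéodory inequality then makes $\log h$ affine. As $h>0$ on $\mathbb R^{d'}$, we have $h(u)=h(0)e^{c\cdot u}$ for a real vector $c$. For almost every $x$, and all $u$ and $\phi$,

$$\mathbb E\big(\phi(Y')e^{u\cdot Z'}\mid x\big)=\frac{L'_\phi(\lambda'(x)+u)}{L'_{\mathbf 1}(\lambda'(x))}=e^{c\cdot u}\,\frac{L_\phi(\lambda(x)+Au)}{L_{\mathbf 1}(\lambda(x))}=\mathbb E\big(\phi(Y)e^{u\cdot(A^\top Z+c)}\mid x\big).$$

Uniqueness of Laplace transforms proves 2). ∎

### A.2 Proof of Theorem 2

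The perturbation is real, while regularity concerns complex arguments. The following lemma connects the two.

**Lemma 1.** *Let $n<N$, let $\mathcal B\subset\mathbb C^n$ be a ball, and let $\Phi$ be a holomorphic map into $\mathbb C^N$ on the concentric ball of twice the radius. Assume $|\Phi|\le W$, where $W\ge1$. For $\theta$ uniform on $[-1,1]^N$, every integer $\ell\ge1$, and every $\delta\in[0,1]$,*

$$\Pr\big(\operatorname{dist}(\theta,\Phi(\mathcal B))\le\delta\big)\le28N\Big(W2^{-\ell^{1/n}/N}+\delta^{1/(N\ell)}\Big).$$

*In particular, $\Pr(\theta\in\Phi(\mathcal B))=0$.*

*Proof.* Put $m=\lceil\ell^{1+1/n}\rceil$. Polynomials of degree at most $\ell$ in each of $N$ variables form a space of dimension $(\ell+1)^N>m^n$. Vanishing of $P\circ\Phi$ to order $m$ at the centre of $\mathcal B$ imposes at most $m^n$ linear conditions. Choose a nonzero solution $P$, normalized to have supremum norm 1 on the cube.

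Bernstein's growth inequality in each variable gives $|P(w)|\le\prod_j(2|w_j|+1)^\ell$. By the Schwarz lemma, $|P\circ\Phi|\le(3W)^{N\ell}2^{-m}$ on $\mathcal B$. By Cauchy's estimate, $P$ is $7^{N\ell}$-Lipschitz within distance 1 of the cube. The event in question therefore implies

$$|P(\theta)|\le(3W)^{N\ell}2^{-m}+7^{N\ell}\delta .$$

Apply the Remez inequality with degree $N\ell$. For the last claim, take $\delta=0$ and let $\ell\to\infty$. ∎

Choose $\varepsilon$ so that $1/2\le dM_R/dM\le2$ for all values of the coefficients. The transform of $\psi$ under $M_R$ is

$$L^R(s)=L_\psi(s)+\varepsilon\int H(z)R(z)e^{s\cdot z}\,Q(dz).$$

Here $H=\operatorname{diag}(K(B_j\mid z))$ in case (a), and $H=\kappa\kappa^\top$ in case (b). In both cases $H$ is bounded, symmetric and positive semidefinite. Let $Q_\xi$ be the probability measure proportional to $e^{\xi\cdot z}Q$.

**Step 1: two properties of $H$.** We claim that

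$$\int H\,dQ_\xi\succeq c(1+|\xi|)^{-C}I\quad(\xi\in\mathbb R^d),\tag{7}$$

$$\int_{\{e^{s\cdot z}\ne a\}}H\,dQ\succ0\quad(s\in\mathbb C^d\setminus\{0\},\ a\in\mathbb C).\tag{8}$$

Since $Q$ is non-lattice, $e^{s\cdot z}$ is not a.e. constant for $s\neq0$. In case (a), $H\succeq cI$, and both claims follow.

In case (b), $e^{s\cdot S}-a$ is not identically zero on some simplex, so it is nonzero a.e. there. Linear independence on that simplex gives (8).

For (7), fix a simplex $\Delta$ and put $p_w=w\cdot(\kappa\circ S)$ for real unit vectors $w$. Consider the pairs $(w,v)$, $v\in\Delta$, at which all derivatives of $p_w$ of order at most $m$ vanish. These compact sets decrease in $m$ and have empty intersection, so one of them is empty. For that $m$, the Taylor polynomial of $p_w$ at $v$ has coefficient norm bounded below, uniformly in $(w,v)$.

On $\Delta_r=v+r(\Delta-v)$, its root mean square is thus at least $cr^m$, by equivalence of norms on polynomials. The remainder is $O(r^{m+1})$. Hence $\int_{\Delta_r}p_w^2\ge cr^{2m+n}$ for $r\le r_0$.

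Now choose $\Delta$ and $v$ to maximize $\xi\cdot S(v)$, and take $r=r_0/(1+|\xi|)$. The tilted density is bounded below on $\Delta_r$, uniformly in $\xi$. This proves (7).

**Step 2: condition (R2).** Fix $s_0\in\mathbb C^d$. For $s\ne s_0$ and $a\in\mathbb C$, the vector $L^R(s)-aL^R(s_0)$ is affine in the scalar coefficients of $R$.

The vectors multiplying these coefficients span $\mathbb C^N$. Indeed, suppose $w^\top$ annihilates them all. Trigonometric polynomials are dense in $C(\mathcal S)$, so $w^\top H(z)(e^{s\cdot z}-ae^{s_0\cdot z})=0$ for $Q$-a.e. $z$. Then $w=0$ by (8).

We can therefore cover $\{(s,a):s\neq s_0\}\subset\mathbb C^{d+1}$ by countably many balls, such that some $N$ of these vectors are independent on the closure of each doubled ball. Let $\theta$ collect the corresponding coefficients, and condition on all the others.

On that ball, $L^R(s)=aL^R(s_0)$ is equivalent to $\theta=\Phi(s,a)$, for a bounded holomorphic $\Phi$. As $d+1<N$, Lemma 1 shows that almost surely there is no solution.

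So each fixed $s_0$ lies outside $D$ almost surely. The set of pairs (coefficients, $s_0$) with $s_0\in D$ is $\sigma$-compact, and hence measurable. Fubini's theorem, over $\mathbb C^d$ and over $\mathbb R^d$, gives (R2).

**Step 3: condition (R1).** Let $r$ be a large integer and $s_*=\xi+i\eta$ with $|s_*|\le r$. Let $k\in\mathbb Z^d$ be nearest to $\eta$, so that $|(\eta-k)\cdot z|\le1/2$ on $\mathcal S$. With $q=L_{\mathbf 1}(\xi)$, define

$$J_{\cos}(s)=q^{-1}\!\int H\cos(k\cdot z)e^{s\cdot z}dQ,\qquad J_{\sin}(s)=q^{-1}\!\int H\sin(k\cdot z)e^{s\cdot z}dQ .$$

At $s_*$, the Hermitian part of $J_{\cos}-iJ_{\sin}$ is $\int H\cos((\eta-k)\cdot z)\,dQ_\xi$. By (7), this is at least $r^{-C}I$. So $|\det(J_{\cos}-iJ_{\sin})(s_*)|\ge r^{-CN}$.

By multilinearity, we can choose each column from $J_{\cos}$ or $J_{\sin}$ to obtain a matrix $J$ with $|\det J(s_*)|\ge2^{-N}r^{-CN}$. The entries of $J$ and their derivatives are uniformly bounded within distance 1 of $s_*$. Hence $\|J^{-1}\|\le r^{C_1}$ within distance $2r^{-C_1}$ of $s_*$, for a constant $C_1$ independent of $r$ and $s_*$.

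Let $\theta$ collect the $N$ coefficients belonging to the chosen columns, and condition on the others. On the ball of radius $2r^{-C_1}$,

$$L^R(s)=\varepsilon w_kq\,J(s)\,(\theta-\Phi(s)),$$

where $\Phi$ is holomorphic and does not depend on $\theta$. Since $|L^R|\le Cq$ there for all values of the coefficients, $|\Phi|\le e^{2\log^2r}$ for large $r$.

Suppose that $|L^R(s)|\le e^{-\sqrt r}L_{\mathbf 1}(\operatorname{Re}s)$ for some $s$ within $r^{-C_1}$ of $s_*$. Then $|\theta-\Phi(s)|\le e^{-\sqrt r/2}$ for large $r$. By Lemma 1 with $\ell=\lceil r^{1/4}\rceil$, this has probability at most

$$28N\Big(e^{2\log^2r}\,2^{-r^{1/(4d)}/N}+e^{-r^{1/4}/(4N)}\Big).$$

This bound decays faster than every power of $r$, and polynomially many such balls cover $\{|s|\le r\}$. By the Borel–Cantelli lemma, almost surely there is $r_1$ such that

$$|L^R(s)|>e^{-\sqrt r}L_{\mathbf 1}(\operatorname{Re}s)\quad\text{for all integers }r\ge r_1\text{ and all }|s|\le r.$$

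Take $r=\max(r_1,\lceil|s|\rceil)$. Since $M_R\le2M$, this is (R1) for $M_R$. ∎

**Verification for Example 2.** Triangulate the pieces of the cube, and let $S(v)=(v_i,v_i^2)_i$. For $\eta\neq0$, the polynomial $\eta\cdot S$ is non-constant and has an atomless law. So $Q$ is non-lattice.

For bounded $\psi$, a Gaussian expectation is analytic in the mean and log-variance. Distinct Gaussians are linearly independent, so each simplex admits a $\psi$ for which $\kappa\circ S$ has independent components. A generic linear combination of these finitely many choices works on all simplices, because each Gram determinant is a nonzero polynomial in the weights.

### A.3 Proofs of Theorem 3 and Corollary 1

Apply Theorem 1 conditionally on $T=t$, obtaining $\mathcal A_tz=A_t^\top z+c_t$. The law of $Z$ given $T=t$ is equivalent to $Q_t$, and likewise in the second model. So $\mathcal A_0\mathcal S=\mathcal S'=\mathcal A_1\mathcal S$.

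Since $\mathcal S$ affinely spans $\mathbb R^d$, the two maps have the same range. Thus $\sigma=\mathcal A_1^{-1}\mathcal A_0$ is an affine map taking $\mathcal S$ onto itself. Under (i), $\sigma$ is the identity.

Under (ii), the laws of $X$ in the two groups are equivalent on $\{0<\pi<1\}$. Therefore $A_0\lambda'(X)+b_0=A_1\lambda'(X)+b_1$ with positive probability given $T=0$. The variable $\lambda'(X)$ has a density given $T=0$, either by assumption or by Theorem 1 with $d'=d$. Hence $A_0=A_1$. Then $\sigma$ is a translation preserving a compact set, so it is again the identity.

Write $\mathcal A=\mathcal A_0=\mathcal A_1$. We have $(X,T,Z')\overset d=(X,T,\mathcal AZ)$, and $K'_t(\cdot\mid\mathcal Az)=K_t(\cdot\mid z)$ for $Q_t$-a.e. $z$. By mutual absolute continuity, the latter identity also holds $Q_{1-t}$-a.e. Assumption (A) now gives the theorem.

For Corollary 1, apply Theorem 1 with outcome $(T,Y)$. This identifies the law of $(X,Z,T,Y)$ up to $\mathcal A$. By (A) and $0<P(T=1\mid Z)<1$, that law determines both kernels $K_t$ almost everywhere. For binary $Y$, the outcome $(T,Y)$ has $4\ge d+2$ values. ∎

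### A.4 Proof of Proposition 1

1) Let the outcome values be $y_0,\dots,y_{d'}$. Let each $Q'_t$ be counting measure on $\{0,e_1,\dots,e_{d'}\}$, and put

$$\lambda'_{t,j}(x)=\log\frac{p(y_j\mid x,t)}{p(y_0\mid x,t)}.$$

Set $Y'(0)=Y'(1)=y_j$ when $Z'=e_j$, and $Y'(0)=Y'(1)=y_0$ when $Z'=0$. This model fits the data and has no treatment effect. The transform of the indicator of $y_0$ is the constant 1, so both arms are reduced.

2) Let $\nu$ be $\mathcal N(0,\sigma^2I)$ conditioned on the ball of radius $\sigma^3$. Let $M'_t$ be the image of $M_t\otimes\nu$ under $(z,y,u)\mapsto(z+u,y)$, and keep $\lambda$. All transforms are multiplied by the transform of $\nu$, so the observational law is unchanged. The new base measures are equivalent and compactly supported.

Given $X=x$ and either treatment, the added noise is $\mathcal N(\sigma^2\lambda(x),\sigma^2I)$ conditioned on the same ball. Hence $Z'/\sigma^2\to\lambda(x)$ in probability as $\sigma\to\infty$. For large $\sigma$ and $|z'|\le\sigma^3/2$,

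$$K'_t(dy\mid z')\propto\int K_t(dy\mid z)\exp\Big(\frac{z\cdot z'}{\sigma^2}-\frac{|z|^2}{2\sigma^2}\Big)Q_t(dz).$$

Thus $f'_t(Z')\to\mathbb E(Y\mid x,t)$ in probability given $X=x$. Bounded convergence completes the proof. ∎

### A.5 Proof of Corollary 2

Give $\Theta_C$ the topology of weak convergence of $Q_t$ and uniform convergence of $K_t,\lambda_t$. All its constraints are closed, including (R1), which is a family of pointwise inequalities. By the Prokhorov and Arzelà–Ascoli theorems, $\Theta_C$ is compact and metrizable. By (R1), all its arms are reduced.

The functions $\log p_\theta(y\mid x,t)$ and $\tau_\theta(x,t)$ are bounded and jointly continuous in $(\theta,x)$. Both therefore obey a uniform strong law of large numbers.

Almost surely, every limit point $\theta'$ of $\hat\theta_n$ then has expected log-likelihood at least that of the truth. By positivity of the Kullback–Leibler divergence, $\theta'$ gives the true observational law. Theorem 3 yields $\tau_{\theta'}=\tau$ almost everywhere under $P_{X,T}$.

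Compactness and continuity give the first convergence. The uniform law for $\tau_\theta$ gives the second. ∎
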